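# When Do Traffic Counts Determine the Congestion Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse variational inequalities can be used to fit a nonparametric congestion function to observed traffic equilibria. We ask whether the equilibria determine this function. We answer the question for every directed network with one origin-destination pair, when only the total demand varies and no travel times are observed. The true function is smooth with power growth, and it competes against all nonnegative, nondecreasing functions. We prove that it is determined up to scale, for almost all capacities and free-flow times, if and only if the network avoids an explicit combinatorial obstruction. For two-way networks, the condition is that there be at least three routes. We also prove Hölder stability: with monotonicity as the only regularization, the ambiguity set shrinks at a polynomial rate in the number of observations.

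## 1 Introduction

In the standard model of road traffic, the cost of an arc $a$ carrying flow $x_a$ is $c_a\,g(x_a/m_a)$. The free-flow time $c_a$ and the capacity $m_a$ are known features of the road. The congestion function $g$ is shared by all arcs and is hard to measure.

Bertsimas, Gupta and Paschalidis [3] proposed to estimate $g$ from traffic counts, by seeking a function that makes the observed flows approximate equilibria. They also introduced the *ambiguity set* of all functions that fit the data. In their experiments this set was wide for a pricing game and narrow for a road network. Their theorems bound residuals and prediction errors on new data, and do not say whether the ambiguity set ever collapses to the true function. This matters in design problems, since two functions that induce the same flows today may disagree about a toll or a new road.

In this paper we ask on which networks the equilibrium flows determine $g$. We use very little variation in the data: there is one network and one origin-destination pair, and only the demand changes. The observations then lie on a single curve. Along this curve every cycle of used arcs imposes a linear functional equation on $g$. The equation has one term for each arc, and all of its arguments move together.

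To our knowledge, this question has not been studied. The estimator of [3] has been applied to highway data [15] and extended to partial observations [12] and unknown demands [14]. Subsequent theory treats noise [1, 8] and sharp generalization bounds [7] for parametric models. The closest result we know is due to Washburn and Simons [13], who recover a law shared by the edges of a weighted graph from equilibrium positions. With the weights held fixed, they treat one free vertex and one chain with two free vertices, and they leave general graphs and stability open. Their model differs from ours. Their method iterates towards the origin, where their law vanishes and is differentiable, and it is unavailable when $g(0)>0$. On parallel arcs our equations have only two terms, and the question reduces to the density of orbits of a group, as in the identification argument of D'Haultfœuille and Février [5]. That reduction fails once routes have several arcs.

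Our contributions are the following.

1. We characterize the networks on which $g$ is identified for almost all parameters (Theorem 1). The criterion is combinatorial and does not depend on $g$.
2. We prove that, for almost all parameters under which three routes are used in heavy traffic, every monotone function that nearly fits the data is close to $g$, at a Hölder rate (Theorem 2).
3. On every network that fails the criterion, we construct, for a non-null set of parameters, a different congestion function with exactly the same equilibria at all demands (Theorem 3).

Section 2 reviews Wardrop equilibrium, and Section 3 states our results. Section 4 collects facts about exponential polynomials, Section 5 presents the two main steps of the argument, and Section 6 concludes. The longer proofs are in the Appendix.

Vectors of flows and parameters are boldfaced. "Almost all" refers to Lebesgue measure on the parameters $(\mathbf c,\mathbf m)$. The letter $C$ denotes a positive constant that may change from line to line. We write $f=O_*(e^{-\delta y})$ if $f$ and each of its derivatives are $O(e^{-\delta y})$ as $y\to\infty$.

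## 2 Wardrop Equilibrium: Background

### 2.1 Definitions and Assumptions

Let $(\mathcal V,\mathcal A)$ be a finite directed network, possibly with parallel arcs. It has an origin $o$, from which every node is reachable, and a destination $d\neq o$. A *route* is a simple directed path from $o$ to $d$. A *cycle* is a simple cycle of the underlying undirected graph, and we identify it with its signed incidence vector $Z\in\{0,\pm1\}^{\mathcal A}$. Let $\mathcal F(s)$ be the set of nonnegative flows of value $s$ from $o$ to $d$. All $c_a$ and $m_a$ are positive.

Throughout, the true congestion function satisfies two assumptions.

**Assumption 1.** The function $g:[0,\infty)\to(0,\infty)$ is continuous, and it is smooth with $g'>0$ on $(0,\infty)$. For some $q>0$, the ratio $g'(t)/t^{q-1}$ has a finite positive limit as $t\to0$.

**Assumption 2.** For some $\beta,p,\delta>0$,
$$G(y):=g(e^y)=\beta e^{py}\big(1+O_*(e^{-\delta y})\big).$$

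These hold for the Bureau of Public Roads function $1+0.15t^4$ used in [3]. More generally, they hold for any positive constant plus a finite positive combination of positive powers of $t$.

At demand $s$, the Wardrop equilibrium $\mathbf x(s)$ is the unique minimizer of $\sum_a\int_0^{x_a}c_a\,g(u/m_a)\,du$ over $\mathcal F(s)$ [2]. Its support has no directed cycle and is therefore a union of routes. We call $t_a(s)=x_a(s)/m_a$ the *load* of arc $a$.

### 2.2 Approximate Equilibria

Let $\mathcal M$ be the set of all nondecreasing functions $h:[0,\infty)\to[0,\infty)$. As in [3], we measure how well $h\in\mathcal M$ explains a flow $\mathbf x\in\mathcal F(s)$ by the gap
$$\Gamma(h;\mathbf x,s)=\max_{\mathbf x'\in\mathcal F(s)}\ \sum_a c_a\,h(x_a/m_a)\,(x_a-x'_a).$$
The gap vanishes exactly when $\mathbf x$ is an equilibrium for $h$. We need two standard facts; for the first, compare [6].

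**Lemma 1.**

*i) $\|\mathbf x(s)-\mathbf x(s')\|_\infty\le|s-s'|$.*

*ii) If $h\in\mathcal M$ and $\mathbf x\in\mathcal F(s)$ is positive on the arcs of a cycle $Z$, then*
$$\Big|\sum_aZ_ac_a\,h(x_a/m_a)\Big|\le\frac{\Gamma(h;\mathbf x,s)}{\min_{a\in Z}x_a}.\tag{1}$$

*Proof.* Let $s'>s$. Decompose $\mathbf x(s')-\mathbf x(s)$ into cycles and undirected $o$–$d$ paths, each agreeing with it in sign. If a cycle $Z$ occurs, then $Z$ is a feasible direction at $\mathbf x(s)$, and $-Z$ is one at $\mathbf x(s')$. Hence
$$\sum_a Z_ac_a\,g(t_a(s))\ge0\ge\sum_a Z_ac_a\,g(t_a(s')),$$
which contradicts the strict monotonicity of $g$. The paths have total weight $s'-s$, which proves i).

For ii), let $r_a\ge0$ be the reduced costs with respect to the shortest-path distances from $o$ under $h$. Then $\Gamma=\sum_a x_ar_a$, while the sum in (1) equals $\sum_a Z_ar_a$. ∎

### 2.3 Heavy Traffic

As demand grows, the leading term of $g$ governs the equilibrium; this scaling limit is familiar from [4]. Put $b_a=c_am_a^{-p}$. Let $\bar{\mathbf x}$ be the minimizer of $\sum_a b_ax_a^{p+1}$ over $\mathcal F(1)$, and let $\mathcal S$ be its support, which is again a union of routes. Define
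$$\tau_a=b_a\bar x_a^{\,p}\quad(a\in\mathcal A),\qquad \ell_a=\log(\bar x_a/m_a)\quad(a\in\mathcal S).$$
Let $\bar\pi_v$ be the distance from $o$ to $v$ under the costs $\tau$. By optimality, an arc $a=(u,v)$ satisfies
$$\bar\pi_v-\bar\pi_u=\tau_a>0\ \text{ if }a\in\mathcal S,\qquad \bar\pi_v-\bar\pi_u\le\tau_a=0\ \text{ otherwise.}\tag{2}$$

**Lemma 2.**

*i) For almost all $(\mathbf c,\mathbf m)$, the potential $\bar\pi$ takes distinct values on the nodes of $\mathcal S$.*

*ii) Whenever it does, $\mathbf x(s)$ has support $\mathcal S$ for all large $s$, and*
$$\varphi_a(\sigma):=\log t_a(e^\sigma)=\sigma+\ell_a+O_*(e^{-\delta\sigma}),\qquad a\in\mathcal S.\tag{3}$$

Three distinct 0–1 vectors are never collinear. Thus, if $\mathcal S$ contains three routes, its cycle space has dimension at least two. In that case $\mathcal S$ has two cycles with different arc sets, and every arc is avoided by some cycle of $\mathcal S$.

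## 3 The Identification Problem

### 3.1 Problem Formulation

Rescaling $g$ does not change any equilibrium. We therefore say that $g$ is *identified* at $(\mathbf c,\mathbf m)$ if every $h\in\mathcal M$ satisfying
$$\Gamma(h;\mathbf x(s),s)=0\quad\text{for all }s>0$$
is a constant multiple of $g$ on $(0,\infty)$.

To treat finite, inexact data, call a finite collection of observations $(s_j,\mathbf x^j)$, with $\mathbf x^j\in\mathcal F(s_j)$, an *$\epsilon$-sample* if

- every point of $[0,1/\epsilon]$ is within $\epsilon$ of some $s_j$, and
- $\|\mathbf x^j-\mathbf x(s_j)\|_\infty\le\epsilon$ for all $j$.

Its *ambiguity set* consists of all $h\in\mathcal M$ with $\Gamma(h;\mathbf x^j,s_j)\le\epsilon$ for all $j$, normalized by $h(1)=g(1)$.

Finally, we describe the obstruction. Given $\pi:\mathcal V\to\mathbb R$, call an arc $(u,v)$ *ascending* if $\pi_v>\pi_u$.

**Definition 1.** The network is *thin* if, for some $\pi$, the ascending arcs form a nonempty union of routes, this union contains at most two routes, and $\pi$ takes distinct values on its nodes.

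### 3.2 Identification and Stability

**Theorem 1.** *The function $g$ is identified for almost all $(\mathbf c,\mathbf m)$ if and only if the network is not thin.*

The two directions follow from more precise statements, which we prove in the Appendix.

**Theorem 2.** *For almost all $(\mathbf c,\mathbf m)$ such that $\mathcal S$ contains at least three routes, there is $\theta>0$ with the following property. For every compact $I\subset(0,\infty)$ there are $C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $h$ in the ambiguity set of any $\epsilon$-sample satisfies*
$$\sup_{t\in I}|h(t)-g(t)|\le C\epsilon^\theta.$$

**Theorem 3.** *Suppose the network is thin. For a non-null set of $(\mathbf c,\mathbf m)$, there is a positive, continuous, strictly increasing function $h$, not proportional to $g$, whose equilibrium is $\mathbf x(s)$ at every demand $s$.*

*Proof of Theorem 1.* Suppose the network is not thin. By (2) and Lemma 2, $\mathcal S$ contains at least three routes for almost all parameters, since otherwise $\bar\pi$ would satisfy Definition 1. If $h\in\mathcal M$ has zero gap at every demand, then so does $h+g$. After normalization, $h+g$ lies in the ambiguity set of every sample of exact equilibria. By Theorem 2 it equals $g$ on $(0,\infty)$. The converse is Theorem 3. ∎

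**Remark 1 (Sample size).** Exact equilibria at the demands $j/\sqrt N$, $j=1,\dots,N$, form an $N^{-1/2}$-sample. Their ambiguity set contains $g$ and has width $O(N^{-\theta/2})$ on $I$. No bound on the smoothness, growth or kernel norm of its members is needed.

**Remark 2 (Computation).** By the duality argument of [3], membership in the ambiguity set is a system of linear inequalities in node potentials and in the values of $h$ at $1$ and at the observed loads. A member can therefore be found by linear optimization. Theorem 2 also covers the monotone interpolant of any kernel estimate that satisfies these inequalities.

### 3.3 Application: Some Familiar Networks

Call a network *two-way* if its arcs come in opposite pairs. We refer to a pair as a road. The two arcs of a road have their own parameters.

**Corollary 1.** *On a two-way network, $g$ is identified for almost all $(\mathbf c,\mathbf m)$ if and only if there are at least three routes.*

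*Proof.* A network with at most two routes is thin, by (2) and Lemma 2. Conversely, let $\pi$ satisfy Definition 1 on a two-way network. It is constant across any road with no ascending arc. A maximal stretch of such roads on a route would join two distinct nodes of the ascending subnetwork with equal values of $\pi$, which is impossible. Hence every route lies in the undirected graph of that subnetwork. This graph has at most one cycle, so there are at most two routes. ∎

**Example 1 (Braess network).** Take the arcs $ou$, $ov$, $ud$, $vd$ and the bridge $uv$. There are three routes, but the network is thin, as the order $\pi_o<\pi_v<\pi_u<\pi_d$ shows. Adding the arc $vu$ removes the obstruction. Indeed, Definition 1 forces the first and last arc of every route to ascend, and then one of the two bridges ascends as well.

**Example 2 (Parallel arcs).** Suppose all arcs run from $o$ to $d$, and all the numbers $\log(c_a/c_1)$ are integer multiples of some $\omega>0$. For small $\eta>0$, the function
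$$\Psi(u)=u\big(1+\eta\sin(2\pi\omega^{-1}\log u)\big)$$
is strictly increasing. The function $h=\Psi\circ g$ satisfies $c_ah(t)=c_1\Psi(c_ag(t)/c_1)$. It thus orders the arc costs exactly as $g$ does, and it has the same equilibria.

This applies to any two parallel arcs. With three or more, it applies to a dense set of parameters. Hence "almost all" in Theorem 1 cannot be replaced by "an open, dense set of".

## 4 Exponential Polynomials: Background

In this section and the next, $\mathcal S$ contains at least three routes. Fix two cycles $Z^1,Z^2$ of $\mathcal S$ with different arc sets. For a function $F$ of the logarithm of the load, define
$$L_jF(\sigma)=\sum_aZ^j_ac_a\,F(\varphi_a(\sigma)),\qquad \sigma\ge\sigma_0,\quad j=1,2.$$
Here $\sigma_0$ is so large that, for $\sigma\ge\sigma_0$ and $a\in\mathcal S$, the function $\varphi_a$ is smooth, $\tfrac12\le\varphi_a'\le2$, and $x_a(e^\sigma)\ge2$. By (1), $L_jG=0$.

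If the error term in (3) were absent, $L_j$ would be a convolution operator with symbol
$$P_j(z)=\sum_aZ^j_ac_a\,e^{z\ell_a}=\sum_aZ_a^j\tau_a\,e^{(z-p)\ell_a}.$$
The solutions would then be governed by the common zeros of $P_1$ and $P_2$ [11]. By (2), one common zero is $z=p$.

We need a quantitative form of this principle. For a compactly supported distribution $\nu$ on $\mathbb R$, write $\hat\nu(z)=\int e^{zy}\,\nu(dy)$. Hörmander's theorem on generators [10], combined with the Paley–Wiener–Schwartz theorem, gives the following.

**Theorem 4 ([10]).** *Suppose the entire functions $f_1,f_2$ satisfy, for some $C$ and all $z\in\mathbb C$,*
$$C^{-1}(1+|z|)^{-C}e^{-C|\operatorname{Re}z|}\le|f_1(z)|+|f_2(z)|\le C(1+|z|)^{C}e^{C|\operatorname{Re}z|}.$$
*Then $\hat\nu_1f_1+\hat\nu_2f_2=1$ for some compactly supported distributions $\nu_1,\nu_2$.*

We borrow the use of such identities from multichannel deconvolution [9]. In our setting they take the following form.

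**Lemma 3.** *For almost all $(\mathbf c,\mathbf m)$ such that $\mathcal S$ contains three routes, the $\ell_a$ are distinct, and there are compactly supported distributions $\nu_1,\nu_2$ with*
$$\hat\nu_1(z)P_1(z)+\hat\nu_2(z)P_2(z)=z-p.\tag{4}$$

## 5 Recovering the Congestion Function

The proof of Theorem 2 first recovers $g$ above a fixed load and then works downwards. From now on we discard the null sets of Lemmas 2 and 3.

### 5.1 Large Loads

Identity (4) inverts the limiting equations, but it loses derivatives. The error in (3) therefore cannot be absorbed by a contraction argument. We instead move a test function out to very large loads, at an exponential cost whose rate does not depend on the number of derivatives we track. There, a fixed number of applications of (4) repays that cost.

**Proposition 1.** *There are $y_0,\Lambda,B>0$ such that, for every $K\ge1$, there is an integer $k$ with the following property. Let $J\subset(y_0,\infty)$ be a compact interval. There is $C$ such that*
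$$\Big|\int uF\Big|\le C\|u\|_{C^k}\Big(e^{-n}+e^{Bn}\sum_{j=1}^2\int_{\sigma_0}^{\Lambda n}|L_jF|\Big)\tag{5}$$
*for every integer $n\ge C$, every locally bounded measurable $F$ with $|F(y)|\le e^{Ky}$ on $[0,\Lambda n]$, and every smooth $u$ supported in $J$ with $\int uG=0$.*

In words, a function that nearly solves both cycle equations is nearly orthogonal to every test function that is orthogonal to $G$.

### 5.2 Small Loads

If $g$ is known above some level, a cycle equation gives its value at the least loaded arc of the cycle. This step fails when two arcs tie for the least load. Ties can persist under perturbation of the parameters, because load curves can cross. However, two crossings on disjoint pairs of arcs generically occur at different levels.

**Lemma 4.** *For almost all $(\mathbf c,\mathbf m)$:*

*i) no three distinct arcs have the same positive load at the same demand;*

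*ii) there are no four distinct arcs $a,b,a',b'$ and demands $s^1,s^2$ with*
$$t_a(s^1)=t_b(s^1)=t_{a'}(s^2)=t_{b'}(s^2)>0.$$

A second cycle then lets us pass any level at which the first is blocked.

**Proposition 2.** *Suppose the conclusions of Lemma 4 hold. For every compact $I\subset(0,\infty)$ there is $\lambda>0$ with the following property. For each $t\in I$ there are a cycle $Z$ of $\mathcal S$, an arc $a\in Z$ and a demand $s\le1/\lambda$ such that*
$$t_a(s)=t,\qquad t_e(s)\ge t+\lambda\quad\text{for all other arcs }e\in Z.$$

*Proof.* Otherwise there are $t_n\in I$ for which $\lambda=1/n$ fails, and we may assume $t_n\to t_*>0$. Let $\mathcal B$ be the set of arcs that lie on cycles of $\mathcal S$. The function $\min_{e\in\mathcal B}t_e(s)$ is continuous, vanishes at $0$ and tends to infinity. It therefore equals $t_n$ at some demand $s_n$, and these demands are bounded. Along a subsequence, $s_n\to s^1$ and one fixed arc $a$ attains the minimum.

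Every cycle of $\mathcal S$ through $a$ has a second arc with load $t_*$ at $s^1$, since otherwise it would serve for $t_n$ when $n$ is large. By Lemma 4 i), this is the same arc $b$ for all such cycles. Choose a cycle $Z'$ of $\mathcal S$ that avoids $b$. It then also avoids $a$. Repeating the argument with $Z'$ in place of $\mathcal B$ gives two arcs of $Z'$ with load $t_*$ at some demand $s^2$. This contradicts Lemma 4 ii). ∎

## 6 Conclusion

We have determined the networks on which one curve of Wardrop equilibria generically identifies the congestion function, and we have shown that the recovery is Hölder stable. On these networks, traffic counts determine the equilibria of any redesigned network governed by the same function.

Our results have three limitations. They hold almost everywhere, so they do not certify a particular instance. They use a range of demands that grows with the desired accuracy, and we do not know whether a fixed range determines $g$ exactly on the loads it produces. Finally, we have not sought the best exponent $\theta$.

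## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2

For i), fix $\mathbf m$, a candidate support $\mathcal S$ with $n$ nodes, and two of its nodes $u\ne v$. The unit flows on $\mathcal S$ have dimension $|\mathcal S|-n+1$. The potentials with $\bar\pi_o=0$ and $\bar\pi_u=\bar\pi_v$ have dimension $n-2$. By (2), these data determine $c_a=\tau_a(m_a/\bar x_a)^p$ smoothly for $a\in\mathcal S$. The resulting vectors form the smooth image of a set of dimension $|\mathcal S|-1$, which is null in $\mathbb R^{\mathcal S}$. There are finitely many choices of $\mathcal S,u,v$.

For ii), the flow $\mathbf x(s)/s$ minimizes
$$\sum_a\int_0^{x_a}\frac{c_a\,g(su/m_a)}{\beta s^p}\,du$$
over the convex hull of the routes. These objectives converge uniformly to $\sum_a b_ax_a^{p+1}/(p+1)$. Hence $\mathbf x(s)/s\to\bar{\mathbf x}$, and the arc costs divided by $\beta s^p$ converge to $\tau$.

Consider a route not contained in $\mathcal S$. Each maximal stretch of its arcs outside $\mathcal S$ joins two distinct nodes of $\mathcal S$. By (2) and the hypothesis, $\bar\pi$ strictly decreases across this stretch. The route therefore has $\tau$-cost greater than $\bar\pi_d$, and it is unused for large $s$. So the support is eventually $\mathcal S$.

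Write $e^{-\sigma}\mathbf x(e^\sigma)=\bar{\mathbf x}+\xi(\sigma)$, where $\xi(\sigma)$ lies in the cycle space of $\mathcal S$. Then $\Phi(\sigma,\xi(\sigma))=0$, where $\Phi(\sigma,\xi)$ is the orthogonal projection onto that space of
$$\Big(\beta^{-1}e^{-p\sigma}c_a\,g\big(e^\sigma(\bar x_a+\xi_a)/m_a\big)\Big)_{a\in\mathcal S}.$$
By Assumption 2, $\Phi(\sigma,\xi)=\Phi_\infty(\xi)+O(e^{-\delta\sigma})$ near $\xi=0$, and the same estimate holds for all partial derivatives. We have $\Phi_\infty(0)=0$. The Jacobian of $\Phi_\infty$ at $0$ is the compression of $\operatorname{diag}(p\tau_a/\bar x_a)$ to the cycle space, and is invertible.

Since $\xi(\sigma)\to0$, it follows that $\xi=O(e^{-\delta\sigma})$, and $\xi$ is smooth by the implicit function theorem. Differentiating $\Phi(\sigma,\xi(\sigma))=0$ repeatedly gives the same bound for each derivative. This proves (3). ∎

### A.2 Proof of Lemma 3

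Use $(b_a,\log m_a)_{a}$ as coordinates on the parameters. Fixing the $b_a$ fixes $\bar{\mathbf x}$, $\tau$ and $\mathcal S$, while $\ell$ ranges over $\mathbb R^{\mathcal S}$. By Fubini's theorem, it suffices to prove the claim for almost every $\ell$. Distinctness is then immediate. Put
$$Q_j(w)=P_j(p+w)=\sum_eZ^j_e\tau_ee^{w\ell_e}.$$
Choose an arc $a$ on $Z^1$ but not on $Z^2$. Fix the other coordinates of $\ell$ so that they are distinct and $Q_2'(0)\neq0$; this excludes a null set. The function $Q_2$ is now fixed. Let $\mathcal Z$ be its zero set.

Outside some strip $|\operatorname{Re}w|\le R$, a single term of $Q_2$ dominates, and $|Q_2(w)|\ge C^{-1}e^{-C|\operatorname{Re}w|}$.

Let $n$ be the number of arcs of $Z^2$. For any sequence $w_i$ in the strip, a subsequence of the translates $Q_2(w_i+\cdot)$ converges locally uniformly to a sum of $n$ distinct exponentials with nonzero coefficients. By the Vandermonde determinant, the zeros of this limit have order less than $n$. Hurwitz's theorem now has two consequences. First, the number of zeros of $Q_2$ in a unit disc is uniformly bounded, so $\sum_{w\in\mathcal Z\setminus\{0\}}|w|^{-2}<\infty$. Second,
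$$|Q_2(w)|\ge C^{-1}\min\{1,\operatorname{dist}(w,\mathcal Z)\}^n\quad\text{in the strip.}\tag{6}$$
Indeed, along such a subsequence, divide $Q_2(w_i+\cdot)$ by the linear factors of those zeros that tend to $0$. There are fewer than $n$ of them, and the value of the quotient at $0$ has a nonzero limit. So no sequence can violate (6).

Now let $\ell_a$ vary in a bounded interval, and take $w\in\mathcal Z$ with $|\operatorname{Im}w|\ge1$. As a function of $\ell_a$, the value $Q_1(w)$ is a constant plus $\pm\tau_ae^{w\ell_a}$, and the modulus of this term is bounded below uniformly in $w$. The condition $|Q_1(w)|\le\eta$ confines $\ell_a\operatorname{Im}w$, modulo $2\pi$, to an interval of length $C\eta$. It therefore holds on a set of $\ell_a$ of measure at most $C\eta$.

Apply the Borel–Cantelli lemma with $\eta=|w|^{-2}$. Note also that, for each $w\ne0$, the equation $Q_1(w)=0$ has only countably many solutions $\ell_a$. We conclude that, for almost every $\ell_a$,
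$$|Q_1(w)|\ge C^{-1}|w|^{-2}\qquad\text{for all }w\in\mathcal Z\setminus\{0\}.$$

Since $Q_1$ is Lipschitz on vertical strips, a bound of the same form holds on a disc of radius $C^{-1}|w|^{-2}$ around each such zero. Near $0$, the quotient $Q_2(w)/w$ is bounded away from zero. In the rest of the strip, (6) gives $|Q_2(w)|\ge C^{-1}(1+|w|)^{-2n}$. Thus Theorem 4 applies to the entire functions $P_j(z)/(z-p)$, and it yields (4). ∎

### A.3 Proof of Proposition 1

Test functions are smooth, compactly supported and possibly complex. We use the norms
$$\|v\|_k=\max_{i\le k}\ \sup_y\ e^{py}|v^{(i)}(y)|,$$
which are equivalent to the $C^k$ norms for functions supported in $J$. For an increasing diffeomorphism $\omega$, write $\omega_*v=(v\circ\omega^{-1})\,(\omega^{-1})'$. For $\psi$ supported in $(\sigma_0,\infty)$, put
$$L_j^*\psi=\sum_aZ^j_ac_a\,(\varphi_a)_*\psi,\qquad \bar L_j^*\psi=\sum_aZ^j_ac_a\,\psi(\cdot-\ell_a).$$
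Then $\int F\,L_j^*\psi=\int\psi\,L_jF$. In particular, subtracting $L_j^*\psi$ from a test function preserves orthogonality to $G$. By (3) and the mean value theorem, if $\psi$ is supported in $[y_1,\infty)$ with $y_1$ large, then
$$\|(L_j^*-\bar L_j^*)\psi\|_k\le C_k\,e^{-\delta y_1}\|\psi\|_{k+1}.\tag{7}$$

*Step 1: Moving the test function outwards.* Let $a$ be the arc of $Z^1$ with the smallest $\ell_a$. For every other arc $e$ of $Z^1$, put
$$\omega_e(y)=\varphi_e\circ\varphi_a^{-1}(y)=y+\ell_e-\ell_a+O_*(e^{-\delta y}).$$
Choose $y_0>\max\{0,\varphi_a(\sigma_0)\}$ and $0<\Delta_0<\Delta_1$ so that $\Delta_0\le\omega_e(y)-y\le\Delta_1$ for $y\ge y_0$. For $v$ supported in $(y_0,\infty)$, the choice $\psi=(v\circ\varphi_a)\varphi_a'/(Z^1_ac_a)$ gives
$$v=L_1^*\psi+Uv,\qquad Uv=-\sum_{e\ne a}\frac{Z^1_ec_e}{Z^1_ac_a}\,(\omega_e)_*v.\tag{8}$$

Let $\omega$ be any composition of the maps $\omega_e$, and let $\omega^{[l]}$ be the composition of its first $l$ factors. Then
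$$\log\omega'=\sum_l(\log\omega'_{e_{l+1}})\circ\omega^{[l]},\qquad \omega^{[l]}\ge y_0+l\Delta_0.$$
Since $\log\omega_e'=O_*(e^{-\delta y})$, this sum is dominated by a geometric series. By induction on the order, so is each of its derivatives. Thus $1/\omega'$ and each derivative of $\omega$ are bounded on $[y_0,\infty)$, uniformly over all compositions of all lengths. Expanding $U^i$ gives
$$\|U^iu\|_k\le C_k\,e^{B_0i}\|u\|_k,\qquad B_0=p\Delta_1+\log\sum_{e\in Z^1}c_e/c_a.\tag{9}$$
The rate $B_0$ does not depend on $k$. The function $U^nu$ is orthogonal to $G$ and is supported in $[\Delta_0n,\ \Delta_1n+\max J]$.

*Step 2: Shrinking the test function.* Put $\Lambda=2\Delta_1$. Let $n$ be large, and let $v$ be orthogonal to $G$ and supported in an interval $[y_1,y_2]\subset[\Delta_0n/2,\Lambda n]$. Define
$$v_0(y)=\frac{v(y)G(y)}{\beta e^{py}},\qquad V(y)=-e^{-py}\int_{-\infty}^yv_0(y')e^{py'}\,dy',\qquad\psi_j=\nu_j*V.$$
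Because $\int v_0e^{py}\,dy=0$, the function $V$ is supported in $[y_1,y_2]$. It satisfies $-V'-pV=v_0$. Hence $\hat v_0=(z-p)\hat V$ and $\|V\|_k\le C_kn\|v\|_k$. If $\mu$ bounds the orders of $\nu_1$ and $\nu_2$, then
$$\|\psi_j\|_k\le C_kn\|v\|_{k+\mu}.\tag{10}$$

The transform of $\bar L_j^*\psi_j$ is $P_j\hat\nu_j\hat V$, so (4) gives $\sum_j\bar L_j^*\psi_j=v_0$. Therefore
$$Rv:=v-\sum_jL_j^*\psi_j=(v-v_0)+\sum_j(\bar L_j^*-L_j^*)\psi_j.$$
This function is orthogonal to $G$ and is supported in $[y_1-C,y_2+C]$. With $\gamma=\delta\Delta_0/4$, Assumption 2, (7) and (10) give
$$\|Rv\|_k\le C_k\,e^{-\gamma n}\|v\|_{k+\mu+1}.\tag{11}$$

*Step 3: Combining the estimates.* Fix an integer $M$ with $M\gamma\ge B_0+K\Lambda+2$, and put $k=M(\mu+1)$. For large $n$ we may apply Step 2 to $U^nu$ a total of $M$ times, since the support grows only by a constant. Collecting terms,
$$u=L_1^*\Psi_1+L_2^*\Psi_2+R^MU^nu.$$
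The functions $\Psi_j$ are supported in $[\sigma_0,\Lambda n]$. By (8)–(11),
$$\sup|\Psi_j|\le Cn\,e^{B_0n}\|u\|_k,\qquad\|R^MU^nu\|_0\le Ce^{-(K\Lambda+2)n}\|u\|_k.$$
The remainder is supported in $[0,\Lambda n]$, where $|F|\le e^{K\Lambda n}$. Integrating against $F$ gives (5) with $B=B_0+1$. ∎

### A.4 Proof of Lemma 4

We begin with ii). Fix the four arcs and the supports $\mathcal S_1,\mathcal S_2$ of the two equilibria; there are finitely many choices. Regard $\mathbf c$, $\mathbf m$ and the loads $t_e^i>0$, for $e\in\mathcal S_i$, as unknowns. They satisfy:

- conservation of the flow $(m_et^i_e)_e$ at each node of $\mathcal S_i$ other than $o$ and $d$;
- $\sum_eZ_ec_e\,g(t^i_e)=0$ for each $Z$ in a cycle basis of $\mathcal S_i$;
- the three equations $t^1_a=t^1_b=t^2_{a'}=t^2_{b'}$.

Since $\mathcal S_i$ is connected, the first two groups contain $|\mathcal S_i|-1$ equations for each $i$. We claim that the gradients of all the equations are independent at every solution. The solutions then form a manifold of dimension $2|\mathcal A|-1$, whose projection to $(\mathbf c,\mathbf m)$ is null.

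A linear combination of the equations has the form
$$\sum_{i=1}^2\sum_{e\in\mathcal S_i}\big(\xi^i_em_et^i_e+\zeta^i_ec_e\,g(t^i_e)-\gamma^i_et^i_e\big).$$
Here $\xi^i$ is the vector of differences of a node potential that vanishes at $o$ and $d$, and $\zeta^i$ is a circulation on $\mathcal S_i$. The vector $\gamma^1$ is supported on $\{a,b\}$, and $\gamma^2$ is supported on $\{a',b'\}$. Suppose the gradient of this combination vanishes. Differentiating in $m_e$, $c_e$ and $t^i_e$ gives
$$\sum_i\xi^i_et^i_e=0,\qquad\sum_i\zeta^i_e\,g(t^i_e)=0,\qquad\xi^i_em_e+\zeta^i_ec_e\,g'(t^i_e)=\gamma^i_e,$$
where the sums run over those $i$ with $e\in\mathcal S_i$.

If $e$ lies in only one support, its multipliers $\xi^i_e$ and $\zeta^i_e$ vanish. If $e$ lies in both, then $\xi^2_e$ and $\zeta^2_e$ are negative multiples of $\xi^1_e$ and $\zeta^1_e$, respectively. Since the two pairs of arcs are disjoint, $\gamma^i_e=0$ for some $i$, and then $\xi^i_e$ is a negative multiple of $\zeta^i_e$. It follows that $\xi^1_e\zeta^1_e<0$ unless all four multipliers vanish.

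But potential differences are orthogonal to circulations, so $\sum_e\xi^1_e\zeta^1_e=0$. Hence every $\xi^i$, $\zeta^i$ and $\gamma^i$ vanishes. By connectedness the node potentials vanish too, which proves the claim.

For i), use one equilibrium and two equalities between loads. The derivatives in $m_e$ and $c_e$ force $\xi=\zeta=0$ directly, and the dimension is again $2|\mathcal A|-1$. ∎

### A.5 Proof of Theorem 2

Discard the null sets of Lemmas 2–4. Throughout, $\epsilon$ is small, and constants do not depend on $\epsilon$, the sample or $h$. By Lemma 1 i), every $s\le1/\epsilon$ has an observation within $2\epsilon$ of $\mathbf x(s)$. Denote its loads by $\hat t_e(s)$, so that $|\hat t_e(s)-t_e(s)|\le C\epsilon$. By (1),
$$\Big|\sum_eZ_ec_e\,h(\hat t_e(s))\Big|\le C\epsilon\tag{12}$$
whenever the flows $x_e(s)$ on the cycle $Z$ are bounded below by a positive constant.

In Steps 1–3 we replace the normalization $h(1)=g(1)$ by $h(T)\le1$, where $T\ge1$ is a large constant chosen in Step 1.

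*Step 1: A growth bound.* Let $a$ be the arc of $Z^1$ with the largest $\ell_a$. By (3), there are $\rho<1$ and $T$ with the following property. For $T\le t\le1/(C\epsilon)$, the large demand $s$ with $t_a(s)=t+1$ is at most $1/\epsilon$, and
$$\hat t_a(s)\ge t,\qquad\hat t_e(s)\le\rho t\quad\text{for the other arcs $e$ of }Z^1.$$
Monotonicity and (12) give $h(t)\le Ch(\rho t)+C$. Iterating, we obtain $K\ge1$ such that
$$h(t)\le Ct^K\qquad\text{for }1\le t\le1/(C\epsilon).\tag{13}$$

*Step 2: Large loads.* Put $F(y)=h(e^y)$, and take $y_0,\Lambda,B,k$ from Proposition 1. Let
$$\kappa=\frac1{B+K\Lambda+1},\qquad n=\lfloor\kappa\log(1/\epsilon)\rfloor,\qquad\theta=\frac{\kappa}{k+2}.$$
The exponent $\theta$ does not depend on $I$. Since $\kappa\Lambda<1$, the demands and loads of order $e^{\Lambda n}$ lie within the range of (12) and (13). For $\sigma_0\le\sigma\le\Lambda n$, monotonicity and (12) give
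$$|L_jF(\sigma)|\le C\epsilon+\sum_{e\in Z^j}c_e\big[F(\varphi_e(\sigma)+C\epsilon)-F(\varphi_e(\sigma)-C\epsilon)\big].$$
Substitute $y=\varphi_e(\sigma)$ and use $\varphi_e'\ge\frac12$. The integral of each bracket then telescopes, and (13) gives
$$\int_{\sigma_0}^{\Lambda n}|L_jF|\le C\epsilon\,e^{K\Lambda n}.$$

Fix a compact interval $J\subset(y_0,\infty)$. Applying Proposition 1 to $F/C$, we get $|\int uF|\le C\epsilon^\kappa\|u\|_{C^k}$ for all $u$ supported in $J$ and orthogonal to $G$.

Choose a test function $u_0\ge0$ on $J$ with $\int u_0G=1$, and put $\alpha=\int u_0F\in[0,C]$. Applying the last bound to $u-(\int uG)u_0$ yields
$$\Big|\int u\,(F-\alpha G)\Big|\le C\epsilon^\kappa\|u\|_{C^k}$$
for every test function $u$ on $J$.

Let $u$ be a nonnegative bump of mass one and width $\epsilon^\theta$, placed just to the right or just to the left of a point $y$. Then $\|u\|_{C^k}\le C\epsilon^{-(k+1)\theta}$. Since $F$ is monotone, $F(y)$ lies between the two averages. Since $G$ is Lipschitz on $J$, we obtain $|F(y)-\alpha G(y)|\le C\epsilon^\theta$ away from the ends of $J$.

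Thus, with $T_0=e^{y_0}+1$ and any fixed $T_1>T_0$, there is $\alpha\in[0,C]$ such that
$$|h-\alpha g|\le C\epsilon^\theta\tag{14}$$
on $[T_0,T_1]$.

*Step 3: Small loads.* Let $t_0=\min(I\cup\{1\})$. Apply Proposition 2 to $[t_0/2,T_0+1]$, and decrease $\lambda$ so that $\lambda\le t_0$. Choose $T_1$ to exceed, by at least one, each of $T$, $T_0$, $\max I$ and all loads at demands up to $1/\lambda$.

Suppose (14) holds on $[t_1,T_1]$, where $t_0\le t_1\le T_0$. For $|t-t_1|\le\lambda/2$, take $Z$, $a$ and $s$ from Proposition 2. The loads $\hat t_e(s)$ of the other arcs of $Z$ lie in $[t_1,T_1]$. Subtracting the identity $\alpha\sum_e Z_ec_e\,g(t_e(s))=0$ from the sum in (12), we find
$$|h(\hat t_a(s))-\alpha g(t)|\le C\epsilon^\theta,\qquad|\hat t_a(s)-t|\le C'\epsilon.$$
For $t\in[t_1-\lambda/4,t_1]$, apply this at $t-C'\epsilon$ and at $t+C'\epsilon$. The two observed loads lie on either side of $t$. By monotonicity, (14) extends to $[t_1-\lambda/4,T_1]$ with a larger constant. After a fixed number of repetitions it holds on $[t_0,T_1]$.

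*Step 4: Normalization.* Now let $h$ belong to the ambiguity set, and put $H=\max\{1,h(T)\}$. Steps 1–3 apply to $h/H$, whose gaps are also at most $\epsilon$.

If $H>1$, then (14) at $T$ gives $\alpha\ge1/(2g(T))$. Then (14) at $1$ gives $g(1)/H\ge g(1)/(4g(T))$. In either case $H\le C$, so $|h-H\alpha g|\le C\epsilon^\theta$ on $[t_0,T_1]$. Evaluating at $1$ shows that $|H\alpha-1|\le C\epsilon^\theta$, and the theorem follows. ∎

### A.6 Proof of Theorem 3

Let $\pi$ satisfy Definition 1, and let $\mathcal S_0$ be its set of ascending arcs. Since $\mathcal S_0$ is acyclic, it is either a single route, or two internally disjoint branches $P$ and $Q$ with a common initial path and a common final path.

We first treat $\mathcal S_0$ as a network by itself. We find a nonempty open set of its parameters on which:

- (a) the heavy-traffic potential $\bar\pi$ orders the nodes of $\mathcal S_0$ as $\pi$ does;
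- (b) there are functions $h$ as in the theorem with $\sup|h/g-1|$ arbitrarily small.

For a single route, take $h=g+\eta$. If both branches are single arcs, use Example 2. In these two cases (a) is automatic. So assume that $P$ has at least two arcs, and fix $a\in P$.

*Step 1: Choosing the parameters.* Add a large constant to $\pi$ at every node whose value is at least that of the head of $a$, and rescale. This preserves the order of the nodes. The new increments $\tau_e$ sum to $1$ along each branch, and $\tau_a=1-\eta$, where $\eta>0$ is as small as we wish.

Put $\bar x_e=\frac12$ on the branches and $\bar x_e=1$ elsewhere. Put $\lambda_e=2$ on $P\setminus\{a\}$, $\lambda_e=4$ on $Q$, and $\lambda_e=1$ elsewhere. Set
$$m_e=\bar x_e/\lambda_e,\qquad c_e=\tau_e\lambda_e^{-p}.$$
At this base point, $\bar{\mathbf x}$ and $\tau$ are the heavy-traffic flow and costs. We work in a small neighborhood of it, where (a) persists.

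For small $\eta$ we have $c_a>\sum_Qc_e$, since these equal $1-\eta$ and $4^{-p}$ at the base point. Thus $Q$ alone is used up to some demand, and both branches are used afterwards. In the second regime, let $T_e(t)$ be the load of the branch arc $e$ when $a$ has load $t\ge0$.

There is $\kappa>1$ with $T_e(t)\ge\kappa t$ for all $e\neq a$. On $P$ this is clear. On $Q$, equality of the branch costs gives
$$g\big(\max_QT_e(t)\big)\ge\frac{c_a}{\sum_Qc_e}\,g(t).$$
The claim follows because $tg'(t)/g(t)$ is bounded, by Assumptions 1 and 2, and the capacities on $Q$ are nearly equal. Note also that $T_e(t)\ge T_e(0)>0$ on $Q$.

*Step 2: The differentiated equation.* Let $w_e(t)$ be the share of arc $e$ in the marginal cost of its branch. That is, $w_e$ is proportional to $(c_e/m_e)\,g'(T_e(t))$, and the shares sum to $1$ on each branch. We seek a bounded, continuous, nonconstant function $\rho$ on $(0,\infty)$ with
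$$\sum_{e\in P}w_e\,\rho(T_e)=\sum_{e\in Q}w_e\,\rho(T_e).\tag{15}$$
Equivalently, $\rho=W\rho$, where
$$W\rho(t)=\sum_{e\ne a}k_e(t)\,\rho(T_e(t)),$$
with $k_e=w_e/w_a$ on $Q$ and $k_e=-w_e/w_a$ on $P\setminus\{a\}$. By Lemma 2 and Assumption 2,
$$T_e(t)=\kappa_et\,(1+O(t^{-\delta})),\qquad k_e(t)=\bar k_e+O(t^{-\delta}),$$
where $\kappa_e=e^{\ell_e-\ell_a}$ and $\bar k_e=\pm\tau_e/\tau_a$.

At the base point, the equation $\sum_e\bar k_e\kappa_e^z=1$ reads $4^z-\eta2^z=1-\eta$. It has a simple root $z_0$ with $2^{z_0}=-(1-\eta)$, so $\operatorname{Re}z_0<0$. For small $\eta$ we also have, at the base point,
$$\sum_e|\bar k_e|\,\kappa_e^{\operatorname{Re}z_0-\delta}\le2^{-\delta}\,\frac{1+\eta}{1-\eta}<1,\qquad\lim_{t\to0}\sum_{e\in P\setminus\{a\}}|k_e(t)|=\frac{\eta\,2^{q-p}}{1-\eta}<\frac12.\tag{16}$$
The root and both strict bounds persist in a neighborhood.

By the first bound, for large $T$ the operator $W$ is a contraction on the continuous functions on $[T,\infty)$ with finite norm $\sup_t t^{\delta-\operatorname{Re}z_0}|\rho(t)|$. The function $Wt^{z_0}-t^{z_0}$ belongs to this space. Hence $\rho=W\rho$ has a solution
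$$\rho(t)=t^{z_0}+O(t^{\operatorname{Re}z_0-\delta})\quad\text{on }[T,\infty).$$
Since $T_e(t)\ge\kappa t$, the equation extends $\rho$ continuously to $[T/\kappa^i,\infty)$ for $i=1,2,\dots$, and thus to $(0,\infty)$.

The loads on $Q$ stay away from zero. The second bound in (16) therefore gives
$$|\rho(t)|\le\tfrac12\sup_{t'\ge\kappa t}|\rho(t')|+C$$
for small $t$, so $\rho$ is bounded. Its real or its imaginary part is a nonzero real solution of (15) that tends to $0$ at infinity. We denote this nonconstant solution by $\rho$.

*Step 3: The competing function.* Put $f(t)=f(0)+\int_0^t\rho\,g'$. The two branch costs under $g$ are equal, so they have the same derivative in $t$. By (15), the difference
$$\sum_Pc_e\,f(T_e(t))-\sum_Qc_e\,f(T_e(t))$$
is therefore constant. Since $\sum_Pc_e\neq\sum_Qc_e$, we can choose $f(0)$ so that it vanishes.

We have $|f'|\le Cg'$ and $|f|\le Cg$. For small $\epsilon>0$, the function $h=g+\epsilon f$ is thus positive and strictly increasing, and it is not proportional to $g$. Under $h$ the branches have equal cost from the demand at which $P$ enters onwards. At lower demands $Q$ is cheaper, by monotonicity. This proves (b).

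*Step 4: The remaining arcs.* Fix parameters on $\mathcal S_0$ that satisfy (a) and (b), and place the equilibrium flow of $\mathcal S_0$ on the full network. Consider a route not contained in $\mathcal S_0$. Across each maximal stretch of its arcs outside $\mathcal S_0$, the potential $\pi$ strictly decreases, and by (a) so does $\bar\pi$. Its arcs in $\mathcal S_0$ therefore have total heavy-traffic cost greater than $\bar\pi_d$.

Consequently, there are $\gamma>0$ and $s_1$ such that, for $s\ge s_1$, every such route costs at least $1+\gamma$ times the equilibrium cost of $\mathcal S_0$. Because $g(0)>0$, the same holds for $s\le s_1$ once all free-flow times outside $\mathcal S_0$ are large enough, whatever the capacities there. These routes remain more expensive under any $h$ with $h/g$ uniformly close to $1$.

Hence $g$ and the function from (b) have the same equilibria on the full network. By Fubini's theorem, the set of parameters obtained in this way is not null. ∎
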